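# Sharp Tail Conditions for the Consistency of k-means Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lugosi and Nobel proved that histogram classifiers and density estimates built on an empirically optimal $k_n$-means clustering are consistent when the data in $\mathbb R^d$ are bounded and $k_n$ tends to infinity slowly enough. We show that for unbounded data $k_n$ can also grow too slowly, and we determine how fast it must grow. We assume that $k_n\to\infty$ and $k_n\log n/n\to0$. For an individual distribution, the conditions below are always sufficient. They are necessary for classification (of every labeling) if the distribution is not purely atomic, and for density estimation if the density is continuous.

For each distribution, a packing functional gives the required number of cells up to a factor depending only on $d$. All sequences $k_n$ give weak consistency exactly when $t^2\,\mathbb P\{\|X\|>t\}\to0$. All give strong consistency exactly when, in addition, the least distance among $0,X_1,\ldots,X_q$ has a finite moment of order $2q$ for some $q$.

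Consistency for all distributions with a finite moment of order $p\in(0,2)$ holds if and only if $k_n$ is at least of order $n^{d(2-p)/(2(d+p))}$. The univariate Cauchy density requires precisely $k_n/n^{1/4}\to\infty$. No sequence works for all densities.

*AMS subject classifications:* Primary 62G07; Secondary 62H30.

*Key words:* Partitioning rules, $k$-means clustering, histogram classification, histogram density estimation, heavy tails.

## 1 Introduction

A convenient way to adapt a histogram to multivariate data is to cluster the observations and use the nearest-neighbor cells of the cluster centers as bins. Lugosi and Nobel (1996, Theorems 6 and 7) studied this method when the $k_n$ centers minimize the empirical squared error. They proved strong consistency of the resulting classifier and density estimate for distributions with bounded support. Their proof requires $k_n\to\infty$ and $k_n^2\log n/n\to0$. The support assumption is retained in Devroye, Györfi and Lugosi (1996, Chapter 21). It can be relaxed to a finite second moment by the Wasserstein argument of Pollard (1982), and we regard that case as known.

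The support assumption stands out, because the other explicit schemes treated by Lugosi and Nobel need no tail condition. Nor do nearest-neighbor partitions whose centers are drawn at random from the distribution of the data (Györfi and Weiss (2021)). For those schemes, slow growth of the number of cells never destroys consistency.

Work on $k$-means with heavy tails has concentrated on estimating a fixed number of centers. Klochkov, Kroshnin and Zhivotovskiy (2021) give robust methods under two moments. Closest to the present paper, Blanchard, Jaffe and Zhivotovskiy (2025) show that for fixed $k$ and infinite variance the empirical centers may fail to converge, because an extreme observation can claim a center for itself. The same mechanism drives our lower bounds. The question here is how many centers the tails claim, and whether a growing supply leaves enough for the rest of the distribution.

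We answer this question for sequences with $k_n\to\infty$ and $k_n\log n/n\to0$. Necessity statements about an individual distribution assume that it is not purely atomic or, for density estimation, that it has a continuous density.

Section 2 assigns a price to an optimal clustering and relates it to the geometry of the sample. Section 3 shows that consistency amounts to this price tending to zero. In Section 4 we find, for every distribution and sample size, the number of centers needed to reach a given price, up to constants depending only on the dimension. Section 5 gives the exact conditions that replace bounded support. In Section 6 the results are applied to moment classes and to densities with power tails.

## 2 An Exchange Inequality for Optimal Clusterings

Let $X,X_1,X_2,\ldots$ be i.i.d. vectors in $\mathbb R^d$ with distribution $\mu$, and let $\mu_n$ be the empirical distribution of $X_1,\ldots,X_n$. Write $B(z,r)$ for the closed ball with center $z$ and radius $r>0$. If $B=B(z,r)$, put $r(B)=r$ and $3B=B(z,3r)$. A family of balls is *separated* if the balls $3B$ are pairwise disjoint.

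We often use the following *volume bound*. A ball of radius $R$ contains at most $(1+2R/r)^d$ points at mutual distance at least $r$. Hence any subset of it is covered by at most that many balls of radius $r$ centered in the subset.

A set $\mathcal C=\{c_1,\ldots,c_k\}$ of $k\ge2$ distinct points is an *optimal clustering* of $X_1,\ldots,X_n$ if it minimizes the empirical risk $\int\min_j\|x-c_j\|^2\mu_n(dx)$ among all such sets. The cell $A_j$ consists of the points nearest to $c_j$, with ties going to the least index. The cells are convex. Define the *price* of $\mathcal C$ by

$$\theta=\min_{i\ne j}\ \mu_n(A_j)\,\|c_i-c_j\|^2 .$$

Note that any two centers are at least $\sqrt\theta$ apart.

**Lemma 1** *If $3B$ contains no center of an optimal clustering with price $\theta$, then $3\,r(B)^2\mu_n(B)\le\theta$.*

**Proof:** Let $B=B(z,r)$, and let $i,j$ attain the minimum defining $\theta$. By optimality, $c_j$ is the mean of the observations in $A_j$, if there are any. Deleting $c_j$ and sending these observations to $c_i$ therefore raises the risk by exactly $\theta$. Reassigning observations to their nearest remaining centers can only lower it.

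Now insert a center at $z$. The squared error of each observation in $B$ falls from at least $4r^2$ to at most $r^2$. The net change in risk is thus at most $\theta-3r^2\mu_n(B)$, and it cannot be negative. □

**Remark:** Arguments that insert or delete one center are standard in quantization theory; see Graf, Luschgy and Pagès (2008).

The next lemma is a converse: a positive price forces many separated balls of the kind appearing in Lemma 1.

**Lemma 2** *There is a constant $a=a(d)\in(0,1)$ with the following property. If an optimal clustering has $k$ centers and price $\theta>0$, then there is a separated family of at least $ak$ balls $B$, centered at observations, each satisfying $r(B)^2\mu_n(B)\ge a\theta$.*

**Proof:** Put $p_j=\mu_n(A_j)>0$ and $s_j=\sqrt{\theta/p_j}$, so that

$$\|c_i-c_j\|\ge\max(s_i,s_j)\qquad (i\neq j). \tag{1}$$

The set $\{x\in A_j:t<\|x-c_j\|\le2t\}$ is covered by at most $17^d$ balls of radius $t/4$ centered in it. Every point of this set is farther than $t$ from all centers. By Lemma 1 each of these balls has empirical mass at most $16\theta/(3t^2)$. Summing over $t,2t,4t,\ldots$ gives

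$$\mu_n\big(A_j\setminus B(c_j,t)\big)\le 8\cdot17^d\,\theta/t^2 .$$

With $b=4\cdot17^{d/2}$, it follows that $\mu_n(A_j\cap B(c_j,bs_j))\ge p_j/2$. By the volume bound there is an observation $z_j\in A_j\cap B(c_j,bs_j)$ such that $B_j=B(z_j,s_j/12)$ satisfies

$$r(B_j)^2\mu_n(B_j)\ge\frac{\theta}{288\,(1+24b)^d}.$$

Suppose that $3B_i$ meets $3B_j$, where $i\ne j$. Then $\|z_i-z_j\|\le(s_i+s_j)/4$. Since $z_i\in A_i$,

$$\|c_i-c_j\|\le2\|z_i-c_j\|\le (s_i+s_j)/2+2bs_j .$$

By (1) this gives $\|c_i-c_j\|\le b's_j$, where $b'=4b+1$. By symmetry, $s_j\le\|c_i-c_j\|\le b's_i$. Thus, for fixed $j$, all such centers $c_i$ lie in $B(c_j,b's_j)$, and by (1) they are at least $s_j/b'$ apart. Counting $c_j$, there are at most $(1+2b'^2)^d$ of them. Greedy selection now yields a separated family of at least $k/(1+2b'^2)^d$ of the balls $B_j$. □

## 3 Clustering-based Histograms

Fix integers $k_n\ge2$. Let $\mathcal C_n$ be any optimal clustering with $k_n$ centers, chosen as a measurable function of $X_1,\ldots,X_n$. Denote its price by $\theta_n$, its partition by $\pi_n$, and the cell containing $x$ by $\pi_n[x]$. Call $\{k_n\}$ *admissible* if

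$$k_n\to\infty\qquad\text{and}\qquad k_n\log n/n\to0 .$$

If $\mu$ has a density $f$, the estimate is $f_n(x)=\mu_n(\pi_n[x])/\lambda(\pi_n[x])$. Here $\lambda$ is Lebesgue measure, and $f_n=0$ on cells of infinite volume. The estimate is *strongly (weakly) consistent* if $\int|f_n-f|\to0$ almost surely (in probability).

For classification, the pairs $(X_i,Y_i)$ are i.i.d. with labels in $\{1,\ldots,M\}$, and $g_n(x)$ is the majority label in $\pi_n[x]$, with ties going to the least label. Let $L(g_n)$ be its conditional error probability and $L^*$ the Bayes risk. We call $g_n$ *strongly (weakly) consistent at $\mu$* if $L(g_n)\to L^*$ almost surely (in probability) for every distribution of $(X,Y)$ with $X\sim\mu$.

We use Theorems 1 and 2 of Lugosi and Nobel (1996).

**Theorem A** *Consider any data-dependent partitions $\pi_n$ taking values in fixed families $\mathcal A_n$. Suppose that the largest number of cells of a partition in $\mathcal A_n$ is $o(n)$, and that the largest number of partitions induced by $\mathcal A_n$ on $n$ points is $e^{o(n)}$.*

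*(i) If $\inf_{S:\mu(S)\ge1-\delta}\mu\{x:\mathrm{diam}(\pi_n[x]\cap S)>\gamma\}\to0$ a.s. for all $\gamma>0$ and $\delta\in(0,1)$, then $L(g_n)\to L^*$ a.s.*

*(ii) If $\mu$ has a density $f$ and $\mu\{x:\mathrm{diam}(\pi_n[x])>\gamma\}\to0$ a.s. for all $\gamma>0$, then $\int|f_n-f|\to0$ a.s.*

By Warren's theorem, in the form given by Goldberg and Jerrum (1995), $m\ge v$ polynomials of degree at most two in $v$ variables have at most $(16em/v)^v$ sign patterns, zeros included. The partition of $n$ points by $k$ centers is determined by the signs of $nk^2$ such polynomials in $kd$ variables. For $n\ge d$, the number of these partitions is therefore at most

$$(16enk)^{kd}; \tag{2}$$

compare Inaba, Katoh and Imai (1994). Thus the two counting conditions of Theorem A hold for every admissible sequence.

**Proposition 1** *(a) Let $\{k_n\}$ be admissible, and suppose that $\theta_n\to0$ almost surely (in probability). Then $g_n$ is strongly (weakly) consistent at $\mu$. If $\mu$ has a density, then $f_n$ is strongly (weakly) consistent.*

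*(b) Let $\{k_n\}$ be arbitrary. Suppose that $\mu$ is not purely atomic and $g_n$ is strongly (weakly) consistent at $\mu$, or that $\mu$ has a continuous density and $f_n$ is strongly (weakly) consistent. Then $\theta_n\to0$ almost surely (in probability).*

**Proof:** (a) Suppose first that $\theta_n\to0$ a.s. Work on the event of probability one on which this holds and $\mu_n\to\mu$ weakly. If $x$ is in the support of $\mu$, then $\liminf\mu_n(B(x,r))>0$ for every $r>0$. Lemma 1 gives

$$\mathrm{dist}(x,\mathcal C_n)\to0\qquad\text{for every }x\text{ in the support of }\mu. \tag{3}$$

The sets $S_n=\{x:\mathrm{dist}(x,\mathcal C_n)\le\gamma/2\}$ then satisfy $\mu(S_n)\to1$. Every cell meets $S_n$ in a set of diameter at most $\gamma$, so Theorem A(i) applies.

If $\mu$ has a density, then $\mu$-almost every $x$ is a Lebesgue density point of the support. Fix such an $x$, and suppose that $\mathrm{diam}(\pi_n[x])>\gamma$ infinitely often. By convexity, along a subsequence there are points $y_n\in\pi_n[x]$ with $\|y_n-x\|=\gamma/2$ and $y_n\to y$. The center of $\pi_n[x]$ tends to $x$, so $\mathrm{dist}(y,\mathcal C_n)\to\gamma/2$ along this subsequence. By (3), the open ball of radius $\gamma/2$ about $y$ misses the support. This is impossible, since $x$ lies on its boundary and is a density point. Hence Theorem A(ii) applies.

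If $\theta_n\to0$ only in probability, every subsequence has a further subsequence along which the convergence is almost sure. Apply the argument above along it, using at all other sample sizes any nonrandom scheme that satisfies Theorem A. This proves weak consistency.

(b) Let $B=B(0,R)$ satisfy $\mu(B)>1/2$, so that almost surely $\mu_n(B)\ge1/3$ for large $n$. Put $D=\mathrm{dist}(0,\mathcal C_n)$. If $D>4R$, then Lemma 1 applied to $B(0,D/4)$ gives $D\le4\sqrt{\theta_n}$. In either case, a cell meeting $B$ has its center within distance $D+2R\le6R+4\sqrt{\theta_n}$ of the origin. By the volume bound, for large $n$,

$$\theta_n\ge\epsilon\quad\Longrightarrow\quad\text{at most }J=(9+12R/\sqrt\epsilon)^d\text{ cells meet }B. \tag{4}$$

Suppose that $\theta_n$ does not tend to zero in the sense considered. Then for some $\epsilon>0$ we have $\mathbb P\{\theta_n\ge\epsilon\text{ i.o.}\}>0$ or, respectively, $\limsup\mathbb P\{\theta_n\ge\epsilon\}>0$. It suffices to bound the error away from zero whenever at most $J$ cells meet $B$.

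For classification, take $R$ so large that the restriction $\nu$ to $B$ of the non-atomic part of $\mu$ is nonzero. Let $\mathcal G$ consist of all unions of cells of nearest-neighbor partitions with at most $J$ centers. By (2), $\mathcal G$ is a Vapnik–Chervonenkis class, and so it is totally bounded in $L_1(\nu)$ (Dudley (1978)). The class of all Borel sets is not totally bounded, because $\nu$ is non-atomic. Hence some Borel set $G$ has $\delta=\inf_{A\in\mathcal G}\nu(G\triangle A)>0$. Let $Y=2$ if $X\in G$, and $Y=1$ otherwise. Then $L^*=0$, while $L(g_n)\ge\delta$ whenever at most $J$ cells meet $B$.

For density estimation, take $R$ so large that $f$ is not constant on $B$. Its essential range on $B$ is then a nondegenerate interval. Therefore $f$ has positive $L_1(B)$-distance from the functions taking at most $J$ values. □

## 4 The Number of Cells Required by a Distribution

For $\epsilon>0$ define

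$$\kappa_n(\epsilon)=\sup_{\mathcal F}\sum_{B\in\mathcal F}\min\{1,n\mu(B)\},$$

where $\mathcal F$ ranges over the finite separated families of balls that satisfy

$$r(B)^2\max\{\mu(B),1/n\}\ge\epsilon . \tag{5}$$

We call $\min\{1,n\mu(B)\}$ the *weight* of $B$. It is, up to a constant factor, the probability that $B$ contains an observation. Clearly $\kappa_n(\epsilon)\le n$, and $\kappa_n(\epsilon)$ is nonincreasing in $\epsilon$. Moreover,

$$\kappa_N(\epsilon)\le2\kappa_n(\epsilon)\qquad\text{for }N/2\le n\le N. \tag{6}$$

**Theorem 1** *There is a constant $K=K(d)$ such that the following hold for every distribution $\mu$, every $N\ge1$, every $k\ge2$ and every $\epsilon>0$.*

*(a) If $k\le\kappa_N(\epsilon)/8$, then with probability at least $1-e^{-k/4}$, every optimal clustering of $X_1,\ldots,X_N$ with $k$ centers has price at least $\epsilon$.*

*(b) If $k\ge K\kappa_N(\epsilon)$, then with probability at least $1-e^{-k/K}$, for all $n\in[N/2,N]$, every optimal clustering of $X_1,\ldots,X_n$ with at least $k$ centers has price less than $K\epsilon$.*

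For part (b) we must control balls that are heavy in the sample only by chance. Fix $N$ and $\epsilon$, and define

$$\rho(x)=\inf\{r:r^2\mu(B(x,r))\ge\epsilon\},\qquad v(x)=N\epsilon/\rho(x)^2 .$$

A radius of this kind was used in facility location by Mettu and Plaxton (2003). The function $\rho$ is finite, at least $\sqrt\epsilon$, and 1-Lipschitz. If $U(x)$ is the open ball of radius $\rho(x)$ about $x$, then

$$N\mu(U(x))\le v(x)\le N\mu(B(x,\rho(x))). \tag{7}$$

A *clump* with root $i$ is a pair $(i,I)$, with $i\in I\subseteq\{1,\ldots,N\}$, such that $|I|\ge6v(X_i)$ and $X_l\in U(X_i)$ for all $l\in I$. Its size is $|I|$. Clumps are *disjoint* if their index sets are disjoint.

Given $X_i=x$, the expected number of clumps with root $i$ and size $m$ is zero if $m<6v(x)$. Otherwise, by (7) and the inequality $m^{m-1}/(m-1)!\le e^{m-1}$, it is at most

$$\frac{v(x)^{m-1}}{(m-1)!}\le(e/6)^{m-1}\le2^{1-m}. \tag{8}$$

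Summing over $m\ge6v(x)$ and over roots shows that the expected number of clumps is at most

$$\Lambda=4N\int e^{-v(x)}\mu(dx).$$

**Lemma 3** *Let $N/2\le n\le N$, and suppose that an optimal clustering of $X_1,\ldots,X_n$ has price at least $12\epsilon/a$. Then every ball $B=B(X_i,r)$ provided by Lemma 2 is of at least one of two types:*

*(I) $r^2\mu(B)\ge\epsilon$ and $N\mu(B)\ge1/6$;*

*(II) there is a clump $(i,I)$ whose observations lie in $B$ and for which $r^2\ge\epsilon N/|I|$.*

*Clumps obtained from different balls are disjoint.*

**Proof:** The ball $B$ contains at least $12\epsilon n/r^2\ge6\epsilon N/r^2$ of $X_1,\ldots,X_n$. If $r<\rho(X_i)$, their indices form a clump as in (II). If $r\ge\rho(X_i)$ and $v(X_i)\le1/6$, then (II) holds with $I=\{i\}$. If $r\ge\rho(X_i)$ and $v(X_i)>1/6$, then (I) follows from (7). The last assertion holds because the balls are disjoint. □

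**Lemma 4** *There is a constant $K_1=K_1(d)$ such that $\Lambda\le K_1\kappa_N(\epsilon/144)$.*

**Proof:** Consider first the set $\{v<1\}$. Choose a maximal family of points $x_i$ in it for which the balls $B(x_i,\rho_i/25)$ are disjoint, where $\rho_i=\rho(x_i)$. The family is countable. By maximality and the Lipschitz property, the balls $B_i=B(x_i,\rho_i/12)$ cover the set.

If $3B_j$ meets $3B_i$, then $|\rho_i-\rho_j|\le\|x_i-x_j\|\le(\rho_i+\rho_j)/4$. It follows that $\rho_j\ge3\rho_i/5$ and $\|x_i-x_j\|\le2\rho_i/3$. By the volume bound there are at most $35^d$ such $j$, counting $i$. The balls $B_i$ can therefore be divided into $35^d$ separated families. Each ball has $r(B_i)^2/N\ge\epsilon/144$, and $N\mu(B_i)<1$ by (7). Hence

$$N\mu\{v<1\}\le35^d\kappa_N(\epsilon/144). \tag{9}$$

Next let $V_l=\{4^l\le v<4^{l+1}\}$ for $l\ge0$. On $V_l$ we have $R/2<\rho\le R$, where $R=2^{-l}\sqrt{N\epsilon}$. Take a maximal subset of $V_l$ with mutual distances greater than $6R$. The balls of radius $R$ about its points are separated, satisfy (5) with $n=N$, and have weight one by (7). So the subset has at most $\kappa_N(\epsilon)$ points.

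It follows that $V_l$ is covered by at most $25^d\kappa_N(\epsilon)$ balls $B(x,R/2)$ with $x\in V_l$. Each such ball lies in $U(x)$, and (7) gives

$$N\mu(V_l)\le25^d\,4^{l+1}\kappa_N(\epsilon). \tag{10}$$

Since $\sum_l4^{l+1}e^{-4^l}<\infty$, the lemma follows from (9) and (10). □

**Proof of Theorem 1:** (a) Take a family $\mathcal F$ in the definition of $\kappa_N(\epsilon)$ with total weight at least $3\kappa_N(\epsilon)/4\ge6k$. Call $B\in\mathcal F$ *filled* if it contains at least $\max\{1,m/2\}$ observations, where $m=N\mu(B)$. If $m\le2$, this has probability at least $1-e^{-m}$. If $m>2$, it has probability at least $1/3$ by Cantelli's inequality. In both cases the probability is at least one third of the weight of $B$. The number $Z$ of filled balls therefore has $\mathbb EZ\ge2k$.

The indicators of being filled are increasing functions of distinct coordinates of a multinomial vector. They are thus negatively associated, and Chernoff's bound applies to their sum (Dubhashi and Ranjan (1998)):

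$$\mathbb P\{Z\le k\}\le\mathbb P\{Z\le\mathbb EZ/2\}\le e^{-\mathbb EZ/8}\le e^{-k/4}.$$

If $Z>k$, then for some filled ball $B$ the ball $3B$ contains no center. Lemma 1 and (5) give $\theta\ge3\epsilon/2$.

(b) Apply Lemmas 3 and 4 with $144\epsilon$ in place of $\epsilon$, and let $K=\max(1728,\,2e^2K_1)/a$. Suppose that one of the clusterings in question has price at least $K\epsilon$. Lemma 2 provides at least $ak$ balls, of which at most $6\kappa_N(\epsilon)\le ak/2$ are of type (I). Hence there are $j=\lceil ak/2\rceil$ disjoint clumps.

Whether $(i,I)$ is a clump depends only on the observations indexed by $I$, so these events are independent for disjoint index sets. Summing over unordered collections, as in Erdős and Tetali (1990), the probability that there are $j$ disjoint clumps is at most $\Lambda^j/j!\le(e\Lambda/j)^j$. By Lemma 4, $\Lambda\le K_1k/K\le j/e^2$. The probability is therefore at most $e^{-j}\le e^{-k/K}$. □

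**Corollary 1** *Let $\{k_n\}$ be admissible.*

*(a) Suppose that for every $\epsilon>0$ we have $k_n\ge2K\kappa_n(\epsilon)$ for all large $n$. Then $g_n$ is weakly consistent at $\mu$, and $f_n$ is weakly consistent if $\mu$ has a density. If also $k_n/\log\log n\to\infty$, the consistency is strong.*

*(b) Suppose that for some $\epsilon>0$ we have $k_n\le\kappa_n(\epsilon)/8$ infinitely often. If $\mu$ is not purely atomic, then $g_n$ is not weakly consistent at $\mu$. If $\mu$ has a continuous density, then $f_n$ is not weakly consistent.*

**Proof:** For (a), let $N=2^l$ and let $k$ be the least $k_n$ with $N/2<n\le N$. By (6) and Theorem 1(b), for large $l$ the probability that $\theta_n\ge K\epsilon$ for some such $n$ is at most $e^{-k/K}$. This tends to zero, and it is summable in $l$ if $k_n/\log\log n\to\infty$. For (b), Theorem 1(a) gives $\limsup\mathbb P\{\theta_n\ge\epsilon\}=1$. In both cases Proposition 1 completes the proof. □

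## 5 Removing the Bounded Support Assumption

We now identify the distributions for which every admissible sequence works. Let $H(t)=t^2\,\mathbb P\{\|X\|>t\}$, and let $D_q$ be the least distance between two of the $q+1$ points $0,X_1,\ldots,X_q$. Consider the conditions

$$H(t)\to0\quad\text{as }t\to\infty, \tag{W}$$

$$\mathbb E D_q^{2q}<\infty\quad\text{for some integer }q\ge1. \tag{S}$$

For $q=1$, the expectation in (S) is the second moment of $X$.

**Theorem 2** *(a) Under (W), $g_n$ is weakly consistent at $\mu$ for every admissible sequence. Under (W) and (S), it is strongly consistent at $\mu$ for every admissible sequence. The same holds for $f_n$ if $\mu$ has a density.*

*(b) Let $\mu$ be not purely atomic. If (W) fails, there is a sequence with $k_n\to\infty$ and $k_n=O(\log n)$ for which $g_n$ is not weakly consistent at $\mu$. If (S) fails, there is such a sequence for which $g_n$ is not strongly consistent at $\mu$. The same holds for $f_n$ if $\mu$ has a continuous density.*

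**Proof:** (a) Assume (W), fix $\epsilon>0$, and choose $t_0$ so that $H(t)<\epsilon$ for $t\ge t_0$. Consider a separated family of balls $B=B(z,r)$ with $r^2\mu(B)\ge\epsilon$. If $\|z\|\ge2t_0$, then $r\ge\|z\|/2$, since otherwise $r^2\mu(B)\le H(\|z\|/2)<\epsilon$. In this case $0\in3B$, which is possible for only one ball of the family. The other centers lie in $B(0,2t_0)$ and are at least $6\sqrt\epsilon$ apart. So the family has at most $h$ members, where $h=h(\mu,\epsilon)<\infty$.

Fix $q\ge1$, and let $n$ be so large that $ak_n\ge h+q+1$. Let $N$ be the least power of two with $N\ge n$. If $\theta_n\ge12\epsilon/a$, then Lemma 3 provides $q+1$ separated balls of type (II). At least $q$ of them satisfy $0\notin3B$.

Consequently the following event $F_N$ occurs: there are $q$ disjoint clumps, with largest size $m^*$, such that the origin and the $q$ root observations are at mutual distances greater than $\sqrt{\epsilon N/m^*}$. There are at most $N^q$ choices of the roots. Conditioning on the root observations and using (8),

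$$\mathbb P(F_N)\le\sum_{m_1,\ldots,m_q\ge1}\ \Big(\prod_{s=1}^q2^{1-m_s}\Big)\,N^q\,\mathbb P\Big\{D_q^2>\frac{\epsilon N}{\max_s m_s}\Big\}. \tag{11}$$

For $q=1$ the right side equals $\sum_m2^{1-m}(m/\epsilon)H(\sqrt{\epsilon N/m})$. Under (W) the function $H$ is bounded, so this sum tends to zero by dominated convergence. As $\epsilon$ was arbitrary, $\theta_n\to0$ in probability.

Now let $q$ be as in (S). The sum of $N^q$ over the powers of two $N<y$ is at most $2y^q$. Thus (11) gives

$$\sum_l\mathbb P(F_{2^l})\le2\epsilon^{-q}\,\mathbb ED_q^{2q}\sum_{m_1,\ldots,m_q\ge1}(\max_sm_s)^q\prod_{s=1}^q2^{1-m_s}<\infty .$$

By the Borel–Cantelli lemma, $\theta_n\to0$ a.s. Proposition 1(a) completes this part.

(b) Suppose that (W) fails, so that $H(t)\ge\delta>0$ for arbitrarily large $t$. Splitting the tail into dyadic shells shows that there are arbitrarily large $t$ with

$$t^2\mu\{t<\|x\|\le2t\}\ge\delta/2 .$$

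By the volume bound, some ball $B$ of radius $t/6$ centered in this shell has $r(B)^2\mu(B)\ge\epsilon_0=\delta/(72\cdot25^d)$. Moreover, $3B\subseteq\{t/2<\|x\|\le5t/2\}$. A sufficiently sparse sequence of such $t$ gives an infinite separated family, and hence $\kappa_n(\epsilon_0)\to\infty$. For large $n$ put $k_n=\lfloor\min\{\kappa_n(\epsilon_0)/8,\ \log n\}\rfloor$, and apply Corollary 1(b).

It remains to treat the case in which (W) holds and (S) fails. Fix $q$ and let $N=2^l$. Call a $q$-element subset of $\{N/2+1,\ldots,N\}$ *spread* if the corresponding observations and the origin are at mutual distances greater than $6\sqrt N$. Let $W_l$ be the number of spread subsets. Since $\mathbb ED_q^{2q}=\infty$,

$$\sum_l\mathbb EW_l=\sum_l\binom{N/2}{q}\,\mathbb P\{D_q>6\sqrt N\}=\infty .$$

Given that a particular subset is spread, $W_l\le(q+V)^q$, where $V$ counts the other observations of the block with norm greater than $6\sqrt N$. The variable $V$ is binomial with mean at most $\sup_tH(t)/36$. Hence $\mathbb EW_l^2\le C\,\mathbb EW_l$, with $C$ independent of $l$, and the Cauchy–Schwarz inequality gives $\mathbb P\{W_l>0\}\ge\mathbb EW_l/C$.

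The events $E_{l,q}=\{W_l>0\}$ are independent for different $l$, so almost surely infinitely many of them occur. On $E_{l,q}$ there are $q$ separated balls of radius $\sqrt N$, each containing an observation. By Lemma 1, every optimal clustering of $X_1,\ldots,X_N$ with fewer than $q$ centers then has price at least 3.

Choose integers $l_2<l_3<\cdots$ with $l_q\ge q$ such that

$$\mathbb P\Big\{\bigcup_{l_q<l\le l_{q+1}}E_{l,q+1}\Big\}\ge1-2^{-q}.$$

Put $k_n=q$ for $2^{l_q}<n\le2^{l_{q+1}}$, and $k_n=2$ for smaller $n$. Then $k_n\to\infty$, $k_n=O(\log n)$, and almost surely $\theta_n\ge3$ infinitely often. Proposition 1(b) finishes the proof. □

**Remark:** A simple condition implying both (W) and (S) is

$$\int_1^\infty H(t)^q\,\frac{dt}{t}<\infty\qquad\text{for some integer }q\ge1. \tag{12}$$

Indeed, $H(s)\ge H(t)/4$ for $t/2\le s\le t$, and $\mathbb P\{D_q>t\}\le\mathbb P\{\|X\|>t\}^q$. Integrals of this form also govern the strong law for trimmed sums (Mori (1976)).

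If $d\ge2$ and $\mu$ is spherically symmetric, the directions of the $X_i$ are independent of their norms. Then $\mathbb P\{D_q>ct\}\ge c\,\mathbb P\{\|X\|>t\}^q$ for some $c=c(d,q)>0$, and (S) is equivalent to (12). For example, if $H(t)\sim1/\log t$, the variance is infinite and yet every admissible sequence gives strong consistency. If $H(t)\sim1/\log\log t$, every admissible sequence gives weak consistency, but some do not give strong consistency.

## 6 Applications

### 6.1 Moment conditions

For $0<p\le2$ put

$$\alpha=\frac{d(2-p)}{2(d+p)},\qquad H_p(t)=t^p\,\mathbb P\{\|X\|>t\}.$$

**Lemma 5** *For all $\epsilon,\eta>0$,*

$$\kappa_n(\epsilon)\le\sum_u\Big[1+(2\eta/\sqrt\epsilon)^d\,u^\alpha+2\eta^{-p}\,u^\alpha\,H_p\big(\eta u^{(1-\alpha)/p}\big)\Big],$$

*where $u$ runs through those of $n,n/2,n/4,\ldots$ that exceed $1/2$.*

**Proof:** Divide a separated family satisfying (5) into groups. The group $u=n$ contains the balls with $\mu(B)\le1/n$. For $u<n$, group $u$ contains those with $1/(2u)<\mu(B)\le1/u$. Every ball in group $u$ has radius at least $\sqrt{\epsilon u}$ and weight at most $\min\{1,2u\mu(B)\}$.

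Fix $R>0$, and consider the balls of group $u$ that meet $B(0,R)$. At most one has radius at least $R/2$, since for such a ball $0\in3B$. The others are disjoint subsets of $B(0,2R)$, so they number at most $(2R/\sqrt{\epsilon u})^d$. The balls of the group that miss $B(0,R)$ have total weight at most $2u\,\mathbb P\{\|X\|>R\}$. Take $R=\eta u^{(1-\alpha)/p}$, and note that $d\big((1-\alpha)/p-1/2\big)=\alpha$. □

**Theorem 3** *Let $0<p<2$ and let $\{k_n\}$ be admissible.*

*(a) If $\liminf k_n/n^\alpha>0$ and $\mathbb E\|X\|^p<\infty$, then $g_n$ is strongly consistent at $\mu$. If $\mu$ also has a density, then $f_n$ is strongly consistent.*

*(b) If $\liminf k_n/n^\alpha=0$, then there are a distribution $\mu$, with a density and a finite $p$th moment, and integers $n_1<n_2<\cdots$ such that*

$$\sup_xf_{n_j}(x)\to0\quad\text{a.s.}$$

*For this distribution $f_n$ is not weakly consistent, and $g_n$ is not weakly consistent at $\mu$.*

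**Proof:** (a) Here $H_p$ is bounded and tends to zero. By Lemma 5 and dominated convergence,

$$\limsup_n\kappa_n(\epsilon)/n^\alpha\le(2\eta/\sqrt\epsilon)^d/(1-2^{-\alpha}).$$

Letting $\eta\to0$ gives $\kappa_n(\epsilon)=o(n^\alpha)$ for every $\epsilon$. Now apply Corollary 1(a).

(b) For integers $n_j$ to be chosen, put $m_j=8k_{n_j}$ and $r_j=\sqrt{jn_j}$. Center $m_j$ balls of radius $r_j$ at points of the lattice $7r_j\mathbb Z^d$, so that all of them lie within distance $Cm_j^{1/d}r_j$ of the origin, where $C=C(d)$. These balls are separated. Spread mass $1/n_j$ uniformly over each of them. The resulting measure $\nu_j$ has total mass $m_j/n_j$, and

$$\int\|x\|^p\,d\nu_j\le C^p\,\frac{m_j}{n_j}\,\big(m_j^{1/d}r_j\big)^p=C^pj^{p/2}\Big(\frac{m_j}{n_j^\alpha}\Big)^{1+p/d}.$$

By assumption we can choose increasing $n_j$ so that $k_{n_j}\ge j$, and so that both the mass and this moment are at most $2^{-j-1}$. Let $\mu$ be $\sum_j\nu_j$, completed to a probability measure by uniform mass on the unit ball. Then $\mu$ has a density $f$ and a finite $p$th moment, and $\kappa_{n_j}(j)\ge8k_{n_j}$.

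By Theorem 1(a) and the Borel–Cantelli lemma, almost surely $\theta_{n_j}\ge j$ for all large $j$. Every cell of $\pi_{n_j}$ then contains an open ball of radius $\sqrt j/2$. Hence $\sup_xf_{n_j}(x)\to0$, and so $\liminf_j\int|f-f_{n_j}|\ge1$. The assertion about $g_n$ follows from Proposition 1(b). □

If no moment is required, the construction in (b) uses only $k_n\to\infty$ and $k_n/n\to0$. This gives the following.

**Corollary 2** *For every sequence with $k_n\to\infty$ and $k_n/n\to0$, there is a distribution $\mu$ with a density for which $f_n$ is not weakly consistent and $g_n$ is not weakly consistent at $\mu$.* □

### 6.2 Relation to a previous result

The sequences in Theorem 2(b) satisfy $k_n^2\log n/n\to0$. Conditions (W) and (S) together are therefore the exact replacement for bounded support in Theorem 6 of Lugosi and Nobel (1996), among distributions that are not purely atomic. They are also the exact replacement in their Theorem 7, among continuous densities.

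Moreover, $\alpha<1/2$ if and only if $p>d/(d+1)$. By Theorem 3, if $p\le d/(d+1)$, then no sequence with $k_n\to\infty$ and $k_n^2\log n/n\to0$ gives consistency for all distributions with a finite $p$th moment.

Our sharpness claims concern the tail conditions and the lower bounds on $k_n$. We make no claim that the upper restriction $k_n\log n/n\to0$ is necessary.

### 6.3 Densities with power tails

Let $0<p\le2$, and let $f$ be a continuous density such that, for some $c_1,c_2>0$,

$$c_1\le(1+\|x\|)^{d+p}f(x)\le c_2\qquad\text{for all }x. \tag{13}$$

The multivariate Student density with $p$ degrees of freedom is an example. Put $b_n=n^\alpha$ if $p<2$, and $b_n=\log n$ if $p=2$.

**Theorem 4** *Let $f$ be a continuous density satisfying (13), and let $\{k_n\}$ be admissible. If $k_n/b_n\to\infty$, then $f_n$ is strongly consistent and $g_n$ is strongly consistent at $\mu$. Otherwise neither is weakly consistent.*

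**Proof:** By Corollary 1 it suffices to show that $\kappa_n(\epsilon)=O(b_n)$ for every $\epsilon$, and that $\liminf_n\kappa_n(\epsilon)/b_n\to\infty$ as $\epsilon\to0$. Constants below depend only on $d,p,c_1,c_2$. Put $\beta=dp/(2(d+p))$.

The function $H_p$ is bounded. For $p=2$, Lemma 5 gives $\kappa_n(\epsilon)=O(\log n)$. For $p<2$ and $\epsilon\le1$, the choice $\eta=\epsilon^{\beta/p}$ in Lemma 5 gives

$$\kappa_n(\epsilon)\le C\epsilon^{-\beta}n^\alpha . \tag{14}$$

For the lower bounds, let $R\ge1$ and let $\zeta>0$ be sufficiently small. There is a separated family of at least $c\zeta^{-d}$ balls $B$ of radius $\zeta R$ with $3B\subseteq\{R<\|x\|<2R\}$, and each has $\mu(B)\ge c\zeta^dR^{-p}$.

If $p=2$, these balls satisfy (5) with $\epsilon=c\zeta^{d+2}$, and they have weight one when $R^2\le c\zeta^dn$. Combining the shells $R=1,2,4,\ldots$ gives $\liminf_n\kappa_n(\epsilon)/\log_2n\ge c\zeta^{-d}/2$. This tends to infinity as $\zeta\to0$.

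If $p<2$, determine $\zeta$ and $R$ by $\zeta R=\sqrt{\epsilon n}$ and $c\zeta^dR^{-p}=1/n$. The balls then satisfy (5) and have weight one. Solving shows that $\zeta^{-d}=cnR^{-p}$ is a constant multiple of $\epsilon^{-\beta}n^\alpha$. Hence

$$\kappa_n(\epsilon)\ge c'\epsilon^{-\beta}n^\alpha \tag{15}$$

whenever $\zeta$ is small and $R\ge1$. This is the case when $\epsilon^{-\beta}n^\alpha$ lies between a large constant and a small constant times $n$, and in particular for fixed $\epsilon$ and large $n$. □

For the Cauchy density on the line, $d=p=1$ and the condition is $k_n/n^{1/4}\to\infty$. The last result shows that even above this threshold, almost all of the centers go to the tails.

**Theorem 5** *Assume (13) with $p<2$, and let $k_n=\max(2,\lceil n^\gamma\rceil)$ with $\alpha<\gamma<1$. Almost surely, for all large $n$, the number of centers in the unit ball lies between two positive constant multiples of $n^{(\gamma-\alpha)/(1-\alpha)}$.*

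**Proof:** Put $\epsilon_n=n^{-(\gamma-\alpha)/\beta}$, so that $\epsilon_n^{-\beta}n^\alpha=n^\gamma$. Apply (15) and Theorem 1(a) to a small multiple of $\epsilon_n$, and (14) and Theorem 1(b) to a large multiple. By the Borel–Cantelli lemma, $\theta_n/\epsilon_n$ eventually lies between two positive constants.

Let $s=\epsilon_n^{1/(d+2)}$. Since $\beta(d+2)/d=1-\alpha$, we have $s^{-d}=n^{(\gamma-\alpha)/(1-\alpha)}$, and $ns^d$ is a positive power of $n$. Divide $\mathbb R^d$ into a grid of cubes of diameter $s$. By Chernoff's bound and the Borel–Cantelli lemma, eventually every cube meeting $B(0,3)$ has empirical mass between two positive constant multiples of $s^d$.

For $t\ge1$, the ball $B(z,ts)$ contains the cube containing $z$. Lemma 1 therefore shows that, for a sufficiently large constant $t$, every $z\in B(0,2)$ has a center within distance $3ts$. This gives the lower bound.

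By convexity, it also follows that the cell of any center $c_j$ in the unit ball lies in $B(c_j,3ts)$. That cell has empirical mass $O(s^d)$. As $\theta_n$ is of order $s^{d+2}$, the definition of the price shows that all other centers are at least a constant multiple of $s$ away from $c_j$. The volume bound gives the upper bound. □

For example, with univariate Cauchy data, a clustering with $\sqrt n$ centers places only of order $n^{1/3}$ of them in $[-1,1]$.
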